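# The approximation power of a latent function space: sharp rates for Fourier Neural Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier Neural Mappings (FNMs), introduced by Huang, Nelsen, and Trautner, process a finite vector by passing it through a latent function space. They are universal, but whether the latent space gives any advantage over a standard neural network was left open. This paper answers that question for $s$-Hölder functions of $d$ variables. The best ReLU network with $W$ parameters has worst-case error of order $W^{-2s/d}$, however large its weights are. We prove that the best ReLU FNM with $W$ parameters bounded by $B$ has error of exact order $(W^2\min(W,\log B))^{-s/d}$, for every $B$ from a constant up to $2^{2^W}$. The latent space therefore raises the exponent from $2s/d$ to $3s/d$, and then the gain stops. We also find the sharp rate for function-valued outputs and extend the separation to smooth activations such as GELU. The lower bound rests on a theorem of independent interest: integration preserves piecewise rational approximability, with degrees that are polylogarithmic in the accuracy and independent of the number of parameters.

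## 1. Introduction

Many surrogate models take a finite vector as input even though the underlying physics is posed in function space. Huang, Nelsen, and Trautner [7] designed Fourier Neural Mappings for this situation. A vector-to-vector (V2V) FNM decodes its input into a function on a torus, applies Fourier Neural Operator (FNO) layers [14], and integrates the result. A vector-to-function (V2F) FNM omits the last integration.

The approximation theory in [7] is qualitative. That paper closes by asking whether the latent function space of a V2V model can improve on a standard finite-dimensional network. There is reason for doubt, since the target involves no function space and the latent points communicate only through finitely many Fourier coefficients.

We show that there is a polynomial improvement and determine its size. A latent function can hold the entire graph of a deep subnetwork, and an integral can then evaluate that subnetwork at constant cost. This gives an FNM with $W$ parameters access to order $W^3$ stored bits, against order $W^2$ for a standard network. The harder task is to show that exact integration cannot do more.

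### 1.1. Contributions

Our results are the following.

- **(C1)** We determine the optimal Hölder approximation error of V2V ReLU FNMs, up to constants, jointly in the size $W$ and the weight bound $B\le 2^{2^W}$. The result holds for every smoothness and every latent dimension. It separates FNMs unconditionally from ReLU networks of arbitrary depth.
- **(C2)** We determine the optimal rate for V2F models, which changes when the output domain has twice the dimension of the input.
- **(C3)** We extend the separation to smooth activations, with bounds that match up to a logarithm.
- **(C4)** We prove a rational approximation theorem for parametric integrals and derive from it a capacity bound for FNMs that involves no grid.

### 1.2. Related work

Universality of FNOs is proved in [10] and transferred to FNMs in [7]. Lower bounds on the size of neural operators appear in [12, 13]. Those bounds concern function inputs and do not compare a latent function space with a standard network on the same vector input.

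For standard ReLU networks, the optimal rate is $W^{-2s/d}$ [20, 22, 23, 24]. The lower bound comes from the $O(W^2)$ bound on VC dimension of Goldberg and Jerrum [6]. The upper bound uses the bit extraction technique of Bartlett, Maiorov, and Meir [2].

The work closest to our construction is that of Shen, Yang, and Zhang [19]. Their nested networks reuse a trainable subnetwork as an activation function, and nesting height $h$ gives the rate $W^{-(h+1)/d}$ for Lipschitz targets. The idea that reuse raises the exponent is theirs. An FNM shares no weights between layers, and our contribution on this side is to obtain reuse from integration. Our lower bound shows that FNMs in the stated weight range match height two and cannot match height three. We also borrow Cantor-type codes from [21], separated sublattices from [23], and a multiscale allocation of bits similar to that in [20].

Existing capacity bounds [1, 6, 8], and the finiteness results for definable networks in [11], treat finite compositions of elementary operations. A single Fourier coefficient of a ReLU channel can be a sum of exponentially many algebraic and inverse trigonometric functions of the weights. The bounds of [8] are then exponential in $W$. Sampling-based approximations of volumes [9] have complexity polynomial in the inverse accuracy, whereas we need polylogarithmic complexity.

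Polylogarithmic behavior is familiar from rational approximation [16], root finding [17], and analytic parametrization of semialgebraic sets [3]. We are not aware of a version for integrals with degrees independent of the number of parameters. Our proof combines a quantitative complex form of Thom's encoding of roots by derivatives [4] with rational filters of the kind used in eigenvalue solvers [18].

### 1.3. Notation

Logarithms have base two. We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $\chi(t)=t_+-(t-1)_+$, so that $\chi$ clips to $[0,1]$. For $s=k+\alpha$ with integer $k\ge0$ and $\alpha\in(0,1]$, the set $\mathcal H^s$ is the unit ball of $C^{k,\alpha}$.

The input dimension $d\ge1$, latent dimension $D\ge1$, smoothness $s>0$, and activation $\sigma$ are fixed. Constants $c$ and $C$, and those implied by $\lesssim$, $\simeq$, and $O(\cdot)$, depend only on these unless stated otherwise.

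### 1.4. Outline

Section 2 defines the models. Section 3 states the rates (C1)–(C3), and Section 4 states the capacity results (C4). Section 5 concludes. Appendices A and B contain the proofs.

## 2. Fourier Neural Mappings of finite size

### 2.1. A review of the architecture

Let $\psi_k(x)=e^{2\pi\mathrm i\langle k,x\rangle}$ on $\mathbb T^D$ and $\hat v(k)=\int v\overline{\psi_k}\,dx$. The decoder, Fourier, and functional layers of [7, Section 2] are

$$
(\mathscr Dz)(x)=\sum_kP^{(k)}z\,\psi_k(x),\qquad
(\mathscr Lv)(x)=\sigma\Big(Av(x)+\sum_kP^{(k)}\hat v(k)\psi_k(x)+\mathsf b(x)\Big),\qquad
\mathscr Gv=\sum_kP^{(k)}\hat v(k).
$$

The sums run over $|k|_\infty\le K$, and $P^{(-k)}=\overline{P^{(k)}}$. The bias $\mathsf b$ is a constant or a trigonometric polynomial with these modes. Every layer has its own parameters, channel widths, and cutoff $K$. Fourier coefficients are exact integrals, as in the approximation theory of [7].

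**Definition 2.1** (finite FNMs). Let $\mathcal S$ and $\mathcal Q$ be affine maps or fully-connected networks with activation $\sigma$. The V2V and V2F models are, respectively,

$$
\mathcal Q\circ\mathscr G\circ\mathscr L_t\circ\dots\circ\mathscr L_1\circ\mathscr D\circ\mathcal S
\qquad\text{and}\qquad
\mathcal Q\circ\mathscr L_t\circ\dots\circ\mathscr L_1\circ\mathscr D\circ\mathcal S,
$$

where $\mathcal Q$ acts pointwise in the second case. The *size* of a model is its total number of real parameters, including those equal to zero.

### 2.2. Worst-case errors

We take scalar outputs and define

$$
\mathcal E_{\rm V2V}(W,B)=\sup_{f\in\mathcal H^s([0,1]^d)}\ \inf_\Psi\ \|f-\Psi\|_\infty .
$$

The infimum is over all V2V models of size at most $W$ with parameters in $[-B,B]$. The architecture may depend on $f$. The error $\mathcal E_{\rm NN}(W,B)$ is defined in the same way with fully-connected networks. For $\mathcal E_{\rm V2F}(W,B)$, the target lies in $\mathcal H^s([0,1]^d\times\mathbb T^D)$ and is compared with $(z,x)\mapsto\Psi(z)(x)$.

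For ReLU, the benchmark from [20, 22, 24] is

$$
\mathcal E_{\rm NN}(W,\infty)\simeq W^{-2s/d}. \tag{2.1}
$$

## 3. Optimal approximation theory for Fourier Neural Mappings

### 3.1. Main results

All statements in this section hold for sufficiently large $W$. The first theorem is the central result.

**Theorem 3.1** (optimal rate: vector-to-vector mappings). *Let $\sigma$ be the ReLU. There is a constant $B_0$ such that, uniformly for $B_0\le B\le2^{2^W}$,*

$$
\mathcal E_{\rm V2V}(W,B)\simeq\big(W^2\min(W,\log B)\big)^{-s/d}.
$$

*The upper bound is attained with bounded channel width, cutoff $K=1$, constant biases, and affine $\mathcal S$ and $\mathcal Q$.*

For function-valued outputs, a second constraint appears.

**Theorem 3.2** (optimal rate: vector-to-function mappings). *Let $\sigma$ be the ReLU. Uniformly for $2^W\le B\le2^{2^W}$,*

$$
\mathcal E_{\rm V2F}(W,B)\simeq
\begin{cases}
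W^{-3s/(d+D)},&\text{if }D\le2d,\\
W^{-2s/D},&\text{if }D\ge2d.
\end{cases}
$$

The universal approximation theorems of [7] are stated for smooth activations. To cover the usual ones, we use the following condition.

**Assumption 3.3** (activation function). The function $\sigma$ is Lipschitz and $\sup_t|\sigma(t)-t_+|<\infty$. For each integer $p\ge2$, it is within $2^{-p}$ on $\mathbb R$ of a piecewise polynomial with at most $p^C$ pieces of degree at most $p^C$.

**Remark 3.4** (examples of activations). ReLU satisfies the assumption trivially. GELU, softplus, and SiLU differ from $t_+$ by $O(e^{-|t|/2})$ and are analytic with linear growth on the strip $|\operatorname{Im}t|\le1$. For these, use $t_+$ outside $[-Cp,Cp]$ and Taylor polynomials of degree $O(p)$ on unit intervals inside.

**Theorem 3.5** (separation for smooth activations). *Let Assumption 3.3 hold and let $B=2^{W^a}$ for a fixed $a>2$. With constants that may also depend on $a$,*

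$$
(W^3\log W)^{-s/d}\lesssim\mathcal E_{\rm V2V}(W,B)\lesssim W^{-3s/d}
\qquad\text{and}\qquad
\mathcal E_{\rm NN}(W,B)\gtrsim(W^2\log W)^{-s/d}.
$$

### 3.2. Discussion

Comparing Theorem 3.1 with (2.1) gives three regimes.

- **(I1)** With bounded weights, FNMs have the same rate as standard networks. Polynomially large weights gain exactly a power of $\log W$.
- **(I2)** With $B=2^{W^\vartheta}$ and $0<\vartheta\le1$, the rate is $W^{-(2+\vartheta)s/d}$. At $\vartheta=1$, accuracy $\varepsilon$ costs order $\varepsilon^{-d/(3s)}$ parameters instead of $\varepsilon^{-d/(2s)}$.
- **(I3)** Raising $B$ from $2^W$ to $2^{2^W}$ gains only a constant factor. No choice of depth, widths, modes, or fixed latent dimension improves the exponent.

Theorem 3.2 shows where the extra information resides. A model can store order $W^3$ bits in total, but only order $W^2$ of them can appear in the output function for any one input.

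**Remark 3.6** (scope). These are results about expressivity, and they make no claim about training. As with the networks that attain (2.1), the construction uses weights of very high precision. It also uses the continuum in an essential way. If Fourier coefficients are computed on a grid with $n$ points per dimension, a ReLU FNM is an ordinary network with shared weights. The layerwise count of [1, 2] then bounds its VC dimension by $O(W^2\log(nW))$, so the exponent $3s/d$ requires exponentially fine grids.

## 4. Capacity theory for exact integral layers

The lower bounds follow from upper bounds on the number of sign patterns that an FNM can produce. To count these, we replace each integral by a piecewise rational function of the weights.

**Definition 4.1** (piecewise rational approximability). A *cell* of a nonzero real polynomial $Q$ on $\mathbb R^N$ is a connected component of $\{Q\ne0\}$. A function $F\colon\mathbb R^N\to\mathbb R$ belongs to $\mathcal R(\Delta,\varepsilon)$ if there is a nonzero $Q$ of degree at most $\Delta$, called a *witness*, with the following property. On each cell of $Q$, there is a polynomial $P$ of degree at most $\Delta$ such that $|F-P/Q|\le\varepsilon$ on that cell.

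**Theorem 4.2** (integration at polylogarithmic cost). *Let $\Delta,p\ge2$ be integers and $\varepsilon\in[0,1]$. If a Borel function $F\colon\mathbb R^N\times\mathbb R\to[-1,1]$ belongs to $\mathcal R(\Delta,\varepsilon)$, then*

$$
a\mapsto\int_0^1F(a,\tau)\,d\tau\quad\text{belongs to}\quad\mathcal R\big((\Delta p)^C,\ \varepsilon+2^{-p}\big).
$$

*The constant $C$ is absolute. In particular, it does not depend on $N$ or on any coefficients.*

For example, $D$ applications to the indicator of a semialgebraic set approximate the volume of its fibers in $[0,1]^D$ to $p$ bits, with degrees polynomial in $p$.

A class $\mathcal F$ *$\gamma$-shatters* points $u_1,\dots,u_m$ if there are thresholds $t_i$ such that, for every $\epsilon\in\{\pm1\}^m$, some $F\in\mathcal F$ has $\epsilon_i(F(u_i)-t_i)\ge\gamma$ for all $i$. The largest such $m$ is denoted by $\operatorname{fat}_\gamma(\mathcal F)$.

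**Theorem 4.3** (capacity). *Let Assumption 3.3 hold, $W,B\ge2$, and $0<\gamma\le1/2$. Put $p=\lceil W\log(B/\gamma)\rceil$. Let $\ell=W+\log p$ for ReLU and $\ell=W\log p$ otherwise. Let $\mathcal F$ be the class of V2V or V2F models of size at most $W$ with parameters in $[-B,B]$, viewed as functions on $[0,1]^d\times\mathbb T^D$. Then:*

1. $\operatorname{fat}_\gamma(\mathcal F)\lesssim W^2\log B+W\log(1/\gamma)$.
2. $\operatorname{fat}_\gamma(\mathcal F)\lesssim W^2\ell$.
3. *If the input $z$ is fixed, or if FNMs are replaced by fully-connected networks, then* $\operatorname{fat}_\gamma\lesssim W\ell$.

Part 1 is the usual covering argument; compare [24, Appendix D]. Part 2 is the new estimate. For ReLU it reads $O(W^3+W^2\log\log(B/\gamma))$, which explains the saturation in (I3).

## 5. Conclusion

This paper gives the optimal quantitative form, on Hölder balls, of universal approximation by FNMs with vector inputs. The latent function space improves the exponent by a factor of exactly $3/2$ for all weight bounds between $2^W$ and $2^{2^W}$.

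Two questions remain open. Our lower bound deteriorates beyond doubly exponential weights, and we do not know whether $W^{-3s/d}$ is optimal with no weight bound at all. We have also not determined the V2F rate for $B$ below $2^W$.

## Appendix A. Proofs for Section 3: Optimal approximation theory for Fourier Neural Mappings

### A.1. The latent function as a lookup table

In Subsections A.1 and A.2, the activation is the ReLU and $K=1$. We describe models as programs.

A *register* is a real function $v$ on $\mathbb T^D$. It is stored as the channels $v_+$ and $(-v)_+$, so it can be copied through a layer. A register is *scalar* if it is constant in $x$. A *step* is a bounded number of layers. Any fixed expression in affine maps and $t_+$, such as $|\cdot|$, $\min$, or $\chi$, can be applied pointwise in one step. Multiplication by $2^k$ takes $k$ steps with bounded weights.

Our programs use boundedly many registers, so their size is proportional to the number of steps. With $\mathcal S(z)=(z,1)$, the decoder loads the coordinates of $z$ and the functions $\cos2\pi x_e$ and $\sin2\pi x_e$ for $e\in[D]$. The functional layer reads off a scalar register. One register always holds

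$$
y(x)=|\sin2\pi x_1|+(-\cos2\pi x_1)_+ .
$$

**Lemma A.1** (exact integration). *Let $F\colon[0,\infty)\to[0,\infty)$ be continuous and vanish on $[1,\infty)$. From the register $F(y(x))$, one step with fixed weights computes the scalar $I=\int_0^1F(y)\,dy$.*

*Proof.* Where $\cos2\pi x_1\le0$, we have $y=|\sin2\pi x_1|+|\cos2\pi x_1|\ge1$. Thus $v=F\circ y$ vanishes there. It is also even in $x_1$, so

$$
\hat v(\pm e_1)=\int_{-1/4}^{1/4}F(|\sin2\pi t|)\cos2\pi t\,dt=I/\pi .
$$

A layer with $P^{(\pm e_1)}=\pi/2$ outputs $I(\cos2\pi x_1)_+$, whose mean is $I/\pi$. A second layer with $P^{(0)}=\pi$ outputs $I$. ∎

The *code* of a binary sequence $(a_j)_{j\ge1}$ is $\sum_j(2a_j+1)5^{-j}\in[1/4,3/4]$. Define $\phi(t)=5t-1-2\chi(5t-2)$. If $t=(2a+1+u)/5$ with $a\in\{0,1\}$ and $u\in[0,1]$, then $\chi(5t-2)=a$ and $\phi(t)=u$. Thus $\chi(5t-2)$ reads the first bit of a code, and $\phi$ deletes it. By induction, the $b$-fold composition satisfies

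$$
\phi^b(t+5^{-b}v)=\phi^b(t)+v\qquad\text{for every code $t$ and all }|v|\le1/4. \tag{A.1}
$$

Applying $\phi$ repeatedly deletes $b$ bits in $b$ steps. The next lemma does so in one.

**Lemma A.2** (fast shift). *Suppose that one register holds $\phi^b(y(x))$ and a scalar register holds a code $t$. Then one step with weights at most $2^{Cb}$ computes the scalar $u=\phi^b(t)$.*

*Proof.* Compute pointwise

$$
v=5^b(y-t),\qquad U=\chi(\phi^b(y)-v),\qquad F_1=(U-4|v|)_+,\qquad F_2=(1-U-4|v|)_+ .
$$

Both $F_1$ and $F_2$ are continuous functions of $y$. They vanish outside the window $|v|\le1/4$, which corresponds to values of $y$ inside $(0,1)$. On the window, $U=u$ by (A.1). Lemma A.1 therefore returns $I_1=5^{-b}u^2/4$ and $I_2=5^{-b}(1-u)^2/4$. Hence $u=\frac12+2\cdot5^b(I_1-I_2)$. ∎

**Lemma A.3** (memory). *Let $1\le b\le T$, and let bits $a_{ijl}$ be given for $0\le i,j<T$ and $0\le l<b$. There is a program with $O(T)$ steps and weights at most $2^{Cb}$ that acts on a scalar register $i$ and arbitrary registers $j$ and $l$. Its output always lies in $[0,1]$. The output equals $a_{ijl}$ at every $x$ where the three registers hold integers in the stated ranges.*

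*Proof.* Let $c_i$ be the code of the sequence whose term number $jb+l+1$ is $a_{ijl}$, padded with zeros. The program is as follows.

1. Compute the table $\phi^b(y(x))$ in $b$ steps.
2. Accumulate the scalar $t=\sum_{i'<T}c_{i'}(1-|i-i'|)_+$, which equals $c_i$.
3. Set $r=0$. For $j'=0,\dots,T-1$, add $(t-|j-j'|)_+$ to $r$, and then replace $t$ by $\phi^b(t)$ using Lemma A.2. This gives $r=\phi^{jb}(c_i)$.
4. Set $o=0$. For $l'=0,\dots,b-1$, add $(\chi(5r-2)-|l-l'|)_+$ to $o$, and then replace $r$ by $\phi(r)$. This gives $o=a_{ijl}$.
5. Return $\chi(o)$.

The differences $i-i'$, $j-j'$, and $l-l'$ are maintained by repeatedly subtracting one, so they need no large biases. ∎

### A.2. Approximating a Hölder function

**Proposition A.4** (upper bound). *Let $D'\in\{0,D\}$ and $n=d+D'$. Suppose that registers hold $u\in[0,1]^n$ and that the first $d$ of them are scalar. Let $b\le T$ be powers of two. For every $f\in\mathcal H^s([0,1]^n)$, a program with $O(T)$ steps and weights at most $2^{Cb}$ computes $f(u)$ with uniform error at most*

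$$
C\max\big((T^2b)^{-s/n},\ (Tb)^{-s/D'}\big).
$$

*The second term is omitted if $D'=0$.*

*Proof.* Let $L\ge0$ be the largest integer with $2^{Ln}\le T^2b$ and $2^{LD'}\le Tb$. It suffices to achieve error $O(2^{-Ls})$.

**Step 1: reduction to bits.** Fix an integer $m\ge s+2$. Let $\mathsf N$ be the cardinal B-spline of order $m$, supported on $[0,m]$, and use the same symbol for its tensor product. By [5], $f$ has a uniformly convergent expansion

$$
f(u)=\sum_{k\ge0}\ \sum_{\nu\in\{1-m,\dots,2^k-1\}^n}c_{k\nu}\,\mathsf N(2^ku-\nu),\qquad|c_{k\nu}|\le C2^{-ks}.
$$

Discard the levels $k>L$. At level $k\le L$, truncate the positive and negative parts of $c_{k\nu}/(C2^{-ks})$ to $\lceil(s+1)(L-k+1)\rceil$ binary digits. The translates of $\mathsf N$ are nonnegative and sum to one, so the total error is $O(2^{-Ls})$.

Write $\nu=\nu^0+2m\kappa$ with $\nu^0\in\{1-2m,\dots,0\}^n$ and $\kappa\in\{0,\dots,2^k-1\}^n$. Group the terms by sign, digit position, and $\nu^0$. Level $k$ becomes a linear combination of $O(L-k+1)$ functions

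$$
g(u)=\sum_\kappa a_\kappa\,\mathsf N\big(2m(\tilde u-\kappa)\big),\qquad a_\kappa\in\{0,1\},\qquad\tilde u=\frac{2^ku-\nu^0}{2m}\in[0,2^k]^n .
$$

The moduli of the coefficients of these combinations sum to $O(1)$ over all levels. The term with index $\kappa$ vanishes unless $\tilde u\in\kappa+(0,1/2)^n$.

**Step 2: the envelope.** Let $G$ be the function $g$ with all $a_\kappa=1$. By symmetry of the B-spline,

$$
G(u)=\prod_{e=1}^n\mathsf N\big(m/2+2m\operatorname{dist}(\tilde u_e-1/4,\mathbb Z)\big).
$$

To compute the distance, start from $t=|\tilde u_e-1/4|$, replace $t$ by $|t-2^h|$ for $h=k-1,\dots,0$, and take $\min(t,1-t)$. The function $\mathsf N(t)$ is a fixed linear combination of the powers $(t-j)_+^{m-1}$. The construction in [22, Proposition 3] multiplies bounded numbers to accuracy $\delta$ in $O(\log(1/\delta))$ steps, with bounded width and weights. Thus $O(L^2+1)$ steps compute $G$ to accuracy $2^{-Ls}$.

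**Step 3: the address.** Start from $t=\tilde u_e$. For $h=k-1,\dots,0$, compute $\chi(2(t-2^h)+1)$ and subtract $2^h$ times this number from $t$. If $\tilde u_e\in[\kappa_e,\kappa_e+1/2]$, the computed numbers are the binary digits of $\kappa_e$.

Put $T_k=\max(1,2^{-\lfloor(L-k)/3\rfloor}T)$ and $b_k=\min(b,T_k)$. Then

$$
T_k^2b_k\ge2^{k-L}T^2b\ge2^{kn}\qquad\text{and}\qquad T_kb_k\ge\max(1,2^{k-L}Tb)\ge2^{kD'} .
$$

The $kn$ digits therefore fit into distinct binary places of an address $(i,j,l)$ for Lemma A.3 with parameters $T_k$ and $b_k$. Moreover, the $kD'$ digits from nonscalar registers all fit into $j$ and $l$, so $i$ is scalar. Forming the address takes $O(L^2+1)$ steps.

**Step 4: assembly.** Store the bits $a_\kappa$ at their addresses, and let $o\in[0,1]$ be the output of Lemma A.3. Where $G>0$, the address is valid and $o=a_\kappa$. Since $0\le G\le1$, it follows that $g=\min(G,o)$ everywhere. Replacing $G$ by its approximation changes this minimum by at most $2^{-Ls}$.

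Compute the functions $g$ one after another and accumulate their weighted sum. The number of steps is at most a constant times

$$
\sum_{k=0}^L(L-k+1)(T_k+L^2+1)\lesssim T+L^4\lesssim T,
$$

because $L\le3\log T$. ∎

### A.3. Proofs of Theorems 3.1, 3.2, and 3.5

*Upper bounds.* For Theorem 3.1, apply Proposition A.4 with $D'=0$, $T\simeq W$, and $b\simeq\min(W,\log B)$.

For Theorem 3.2, a fixed smooth partition of unity gives $f=\sum_\alpha f_\alpha$, where $f_\alpha$ is supported in $|x-x^\alpha|_\infty\le1/12$. The coordinates

$$
u_{d+e}=\tfrac12\big(1+\sin2\pi(x_e-x^\alpha_e)\big),\qquad e\in[D],
$$

are affine in the loaded registers. They map the box $|x-x^\alpha|_\infty<1/4$ diffeomorphically onto $(0,1)^D$, and they map the support into $[1/4,3/4]^D$. On that box, $f_\alpha$ is thus a function of $u=(z,u_{d+1},\dots,u_{d+D})$ with bounded Hölder norm.

Apply Proposition A.4 with $D'=D$ and $b=T\simeq W$. Clip the result to $[-\rho(x),\rho(x)]$, where $\rho(x)=2\min_e(\cos2\pi(x_e-x_e^\alpha))_+$. Since $|f_\alpha|\le\rho$, clipping does not increase the error on the box. Outside the box, it gives the correct value zero. Summing over $\alpha$ yields error $O(W^{-3s/(d+D)}+W^{-2s/D})$.

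For Theorem 3.5, take the ReLU model of Theorem 3.1 with weights at most $2^W$. Replace each $t_+$ by $\sigma(\lambda t)/\lambda$, which differs from it by $O(1/\lambda)$. The factors $\lambda$ and $1/\lambda$ are absorbed into the adjacent weights. The $O(W)$ layers each have Lipschitz constant $O(2^W)$, so the output changes by at most $2^{O(W^2)}/\lambda$. A choice $\lambda=2^{O(W^2)}$ makes this at most $W^{-3s/d}$ and keeps the weights below $2^{W^a}$.

*Lower bounds.* We use the standard bump argument [22]. Suppose that a class on an $n$-dimensional domain has $\operatorname{fat}_\gamma\le\Gamma$ at $\gamma=2^{-W}$, where $1\le\Gamma\le W^4$. Put $M=\lfloor\Gamma^{1/n}\rfloor+1$.

Sums of disjoint bumps give functions in $\mathcal H^s$ that take any prescribed values $\pm2cM^{-s}$ at $M^n$ grid points. If all of them could be approximated within $cM^{-s}$, the class would $cM^{-s}$-shatter more than $\Gamma$ points. For large $W$ we have $cM^{-s}\ge2^{-W}$, so this is impossible. The worst-case error is therefore $\gtrsim\Gamma^{-s/n}$.

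We now apply Theorem 4.3. For ReLU and $B\le2^{2^W}$, we have $\ell\lesssim W$. Parts 1 and 2 give $\Gamma\lesssim W^2\min(W,\log B)$. Taking $n=d$ proves Theorem 3.1, and taking $n=d+D$ gives the first lower bound in Theorem 3.2. Part 3, applied to targets independent of $z$, gives $\Gamma\lesssim W^2$ with $n=D$, which is the second.

In Theorem 3.5 we have $\ell\lesssim W\log W$, and parts 2 and 3 give the two lower bounds. ∎

## Appendix B. Proofs for Section 4: Capacity theory for exact integral layers

To *adjoin* a polynomial to $R$ means to multiply $R$ by it, unless it is identically zero. An adjoined polynomial has constant sign, possibly zero, on each cell of the product. Adjoining refines the cells and preserves approximations of the form $P/R$ after the same factor is put in the numerator.

### B.1. Approximating the roots

The endpoints of the pieces in an integral are algebraic functions of the parameters. We approximate them first.

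**Lemma B.1** (rational approximation of roots). *Let $n,p\ge2$ be integers. Let $Q(a,\tau)$ be a nonzero polynomial on $\mathbb R^N\times\mathbb R$ of degree at most $n$ that is divisible by $\tau(1-\tau)$. There is a nonzero polynomial $R(a)$ with the following properties on each of its cells.*

- *The zeros of $Q(a,\cdot)$ in $[0,1]$ are continuous functions $0=\xi_0<\dots<\xi_r=1$.*
- *Each $\xi_j$ is uniformly within $2^{-p}$ of some rational function $P/R$.*

*The degrees of $R$ and $P$ are at most $(np)^C$, with $C$ absolute.*

*Proof.* Call a quantity *moderate* if it is at most $(np)^C$ for an absolute $C$.

Removing repeated irreducible factors does not change the zeros, so assume that $Q$ is squarefree. Write $Q=\sum_{i=0}^mq_i(a)\tau^i$ with $q_m\not\equiv0$. By Gauss's lemma, the discriminant of $Q$ in $\tau$ is a nonzero polynomial.

Let $M(a)$ be the companion matrix. Its eigenvalues $\zeta_1,\dots,\zeta_m$ are the complex zeros of $Q(a,\cdot)$, and $q_mM$ has polynomial entries. For each $i$ with $q_i\not\equiv0$, define

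$$
w_{i0}(\zeta)=\zeta,\qquad w_{ik}(\zeta)=\partial_\tau^kQ(a,\zeta)/q_i(a)\quad\text{for }k\in[m].
$$

We will isolate a root using only rough values of these functions.

**Step 1: the polynomial $R$.** Put $\eta=2^{-m(p+1)}/56$. Cover $[-(m+1)!,(m+1)!]$ by a moderate number of open intervals $|t-\beta|<\varrho$ such that

$$
4\varrho<|t|/8+\eta\quad\text{on the closure of the interval.} \tag{B.1}
$$

It suffices to take $(\beta,\varrho)=(0,\eta/5)$ together with $\beta=\pm1.01^j\eta/6$ and $\varrho=|\beta|/40$, for moderately many $j\ge0$.

For each interval, put $r_l=2^{l/m}\varrho$ for $0\le l\le m$. For each $w=w_{ik}$, consider the rational function of $a$

$$
\Theta=\det\big((w(M)-\beta I)\otimes(w(M)-\beta I)-r_l^2I\big)=\prod_{j,j'}\big((w(\zeta_j)-\beta)(w(\zeta_{j'})-\beta)-r_l^2\big).
$$

At a fixed $a$, it vanishes for only finitely many $\varrho$. After enlarging each $\varrho$ slightly, we may assume that no $\Theta$ vanishes identically. The roots are closed under conjugation, so $\Theta(a)\ne0$ implies that no $w(\zeta_j)$ lies on the circle $|t-\beta|=r_l$.

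Let $\lambda=p+\lceil\log(C_0m^2)\rceil$ for a large absolute constant $C_0$, and put $\delta=2^{-\lambda}$. For each interval and each $0\le l<m$, define the filter

$$
E(t)=1+\Big(\frac{t-\beta}{\sqrt{r_lr_{l+1}}}\Big)^{2m\lambda}.
$$

Multiplication by a moderate power of $q_iq_m$ turns $\Theta$ into a polynomial $\widetilde\Theta$ and turns $E(w_{ik}(M))$ into a polynomial matrix $\widetilde E$. Both have moderate degree.

Form $R$ by adjoining to the discriminant all $q_i$, all $q_i^2-q_j^2$, and one copy of $\widetilde\Theta$ and $\det\widetilde E$ for each choice of $i$, $k$, interval, and $l$. There are moderately many factors, so $R$ has moderate degree.

**Step 2: isolating a root.** Let $\Omega$ be a cell of $R$. Over $\Omega$, the $m$ roots are simple and locally continuous, and by conjugation symmetry real roots stay real. Since $0$ and $1$ are always roots, the first assertion follows.

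Fix one of the functions $\xi=\xi_j$. Fix $i$ such that $|q_i|$ is the largest coefficient modulus throughout $\Omega$, and write $w_k=w_{ik}$. Then $|w_k(\xi)|\le(m+1)!$.

At one point of $\Omega$, choose for each $k\in\{0,\dots,m\}$ an interval $(\beta_k,\varrho_k)$ that contains $w_k(\xi)$. It has $m$ associated annuli $r_l<|t-\beta_k|<r_{l+1}$, and there are only $m-1$ other roots. Hence some annulus contains no value $w_k(\zeta_j)$. Let $E_k$ be its filter, and call its hole the $k$th disc. No value crosses any of the circles over $\Omega$, so these properties hold throughout $\Omega$.

Let $Z(a)$ be the set of roots $\zeta$ such that $w_k(\zeta)$ lies in the $k$th disc for every $k$. It contains $\xi$. Its cardinality is locally constant, and hence constant on $\Omega$. For $\zeta\in Z(a)$, inequality (B.1) gives

$$
|w_k(\zeta)-w_k(\xi)|\le4\varrho_k\le|w_k(\xi)|/8+\eta\qquad\text{for all }k.
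$$

The case $k=0$ shows that $|\zeta-\xi|\le1$. Lemma B.2 below, applied to $Q(a,\cdot)/q_i(a)$, then yields

$$
|\zeta-\xi|\le2^{-p-1}\qquad\text{for all }\zeta\in Z(a). \tag{B.2}
$$

**Step 3: the rational approximant.** Define

$$
S(a)=\operatorname{tr}\Big(M\prod_{k=0}^mE_k(w_k(M))^{-1}\Big)=\sum_{j=1}^m\zeta_j\prod_{k=0}^m\frac1{E_k(w_k(\zeta_j))}.
$$

For a given filter, write $u=|t-\beta|/\sqrt{r_lr_{l+1}}$. Inside its disc, $u\le2^{-1/(2m)}$, so $|1/E(t)-1|\le2\delta$. Beyond its annulus, $u\ge2^{1/(2m)}$, so $|1/E(t)|\le2u^{-2m\lambda}\le2\delta$.

For $k=0$ we have $|\beta_0|\le2$ and $\varrho_0\le1/16$. Thus $|t|\le3$ inside the disc, and $|t/E_0(t)|\le6u^{1-2m\lambda}\le12\delta$ beyond the annulus.

Consequently, the $j$th term of $S(a)$ is within $O(m\delta)$ of $\zeta_j$ if $\zeta_j\in Z(a)$, and within $O(m\delta)$ of zero otherwise. By (B.2) and the choice of $C_0$, the function $S/|Z|$ is within $2^{-p}$ of $\xi$ on $\Omega$.

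By Cramer's rule, $S$ is a polynomial of moderate degree divided by $q_m\prod_k\det\widetilde E_k$. These factors do not vanish on $\Omega$, so they were all adjoined, and their product divides $R$. Hence $S/|Z|$ has the required form. ∎

### B.2. Proof of Theorem 4.2

Here *moderate* means at most $(\Delta p)^C$ with $C$ absolute. Let $Q=\sum_{i=0}^\Delta q_i(a)\tau^i$ be a witness for $F$. Put $J=\Delta(p+4+\lceil\log\Delta\rceil)$. Form $Q_1$ by adjoining to $\tau(1-\tau)Q$ the polynomials

$$
Q^2-4^{-j}q_i^2,\qquad0\le i\le\Delta,\quad-\Delta\le j\le J .
$$

The degree $n$ of $Q_1$ is moderate.

Choose $\delta\in(2^{-p-3}/n,\,2^{-p-2}/n)$ such that the resultant in $\tau$ of $Q_1(a,\tau)$ and $Q_1(a,\tau+\delta)$ is not identically zero. This excludes only finitely many $\delta$, as one sees at any $a$ where the leading coefficient of $Q_1$ is nonzero.

Apply Lemma B.1 to $Q_1$ with accuracy at most $\delta/4$, and denote the approximants of the roots by $\tilde\xi_l$. Adjoin to the resulting $R$ the resultant, all $q_i$, and all $q_i^2-q_j^2$.

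Fix a cell $\Omega$ of $R$. Choose $i$ such that $|q_i|$ is maximal on $\Omega$, and put $u=Q/q_i$. Then $|u|\le\Delta+1\le2^\Delta$ for $\tau\in[0,1]$. Consider the at most $n$ *bands*

$$
\{(a,\tau):a\in\Omega,\ \xi_{l-1}(a)<\tau<\xi_l(a)\}.
$$

Each band is connected and contains no zero of $Q_1$. It therefore lies in one cell of $Q$, and the sign of $u$ and the comparisons of $|u|$ with the numbers $2^{-j}$ are constant on it. Its width never equals $\delta$, because the resultant does not vanish on $\Omega$.

Discard the bands of width less than $\delta$ and those on which $|u|\le2^{-J}$. By Lemma B.3, the bands of the second kind have total width at most $4\Delta2^{-J/\Delta}\le2^{-p-2}$.

On a remaining band, there is a polynomial $P$ with $|F-P/Q|\le\varepsilon$. There are also a fixed $j$ and a fixed sign such that $\omega=1\mp2^ju\in[0,1/2]$. Define

$$
G=\pm2^j\,\frac P{q_i}\sum_{k=0}^{p+1}\omega^k=\frac PQ\,(1-\omega^{p+2}).
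$$

This is a polynomial in $(a,\tau)$ divided by $q_i^{p+2}$. Since $|P/Q|\le2$, we have $|F-G|\le\varepsilon+2^{-p-1}$ on the band.

Integrate $G$ in $\tau$ from $\tilde\xi_{l-1}+\delta/4$ to $\tilde\xi_l-\delta/4$. This interval lies in $[\xi_{l-1},\xi_l]$ and omits length at most $\delta$. Now sum over the remaining bands. The omitted part of $[0,1]$ has length at most $n\delta+2^{-p-2}\le2^{-p-1}$, and $|F|\le1$ there. The sum is therefore within $\varepsilon+2^{-p}$ of $\int_0^1F(a,\tau)\,d\tau$.

The sum is a polynomial of moderate degree divided by a moderate power of $R$, and one power works for all cells. That power has the same cells as $R$ and is the required witness. ∎

### B.3. Proof of Theorem 4.3

An architecture is a list of layer types, widths, and cutoffs whose entries sum to $O(W)$. There are thus $2^{O(W)}$ architectures. Fix one, with parameter vector $\theta\in\mathbb R^W$, padded if necessary. Fix $m$ points and thresholds. We count the sign patterns that this architecture realizes with margin $\gamma$.

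**Step 1: Lipschitz bounds.** A layer with $w$ parameters of modulus at most $B+1$ is $CwB$-Lipschitz in its inputs for the supremum norm. Since $w\le2^w$ and the numbers $w$ sum to at most $W$, the product of these constants is at most $B^{CW}$. Induction over the layers shows that all channels and Fourier coefficients are bounded by some $A\le B^{CW}$, and that the output is $B^{CW}$-Lipschitz in $\theta$.

A grid of mesh $\gamma B^{-CW}/2$ in $[-B,B]^W$ therefore bounds the number of patterns by $(B^{CW}/\gamma)^W$. This proves part 1.

**Step 2: freeing the Fourier coefficients.** Fix one of the $m$ points, with input $z$. Let $\mu_1,\dots,\mu_r$ be the real and imaginary parts of the Fourier coefficients read by the model, listed in order of computation and without the redundancy from conjugate symmetry. A layer reads no more of these numbers than it has parameters, so $r\le W$.

If the $\mu_l$ are treated as free variables, the model becomes a pointwise feedforward computation. Hence the true values satisfy

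$$
\mu_l=\int_{[0,1]^D}H_l(\theta,\mu_{<l},x)\,dx\quad\text{for }l\in[r],\qquad\Psi_\theta(z)(x)=H_{r+1}(\theta,\mu,x),
$$

where each $H_l$ with $l\le r$ is a channel times a sine or cosine.

On the box $|\theta_j|<B+1$, $|\mu_l|<A+1$, the argument of Step 1 gives a number $1\le\Lambda\le B^{CW}$ that bounds every $H_l$ and its Lipschitz constant in $(\theta,\mu)$. Set $H_l=0$ when one of its arguments leaves this box or $x\notin[0,1]^D$. Let $\Phi_l=\int H_l\,dx$ for $l\le r$, and let $\Phi_{r+1}$ be $H_{r+1}$ evaluated at the chosen point.

Put $\varepsilon=\gamma(\Lambda+2)^{-W-2}$. We claim that there is $\Delta\ge W$ such that

$$
\Phi_l\in\mathcal R(\Delta,\varepsilon)\quad\text{for all }l\in[r+1],\qquad\text{with }\log\Delta\lesssim\ell. \tag{B.3}
$$

To see this, let $p'=\lceil Cp^2\rceil$. Replace $\sigma$ by a piecewise polynomial of accuracy $2^{-p'}$ with at most $J$ pieces of degree at most $J$. We may take $J=2$ for ReLU and $2\le J\le p^C$ in general. Every cutoff is at most $W$, so each sine and cosine can be replaced, to the same accuracy on $[0,1]^D$, by a Taylor polynomial of degree $O(W+p')$. These replacements change $H_l$ by at most $B^{CW}2^{-p'}\le\varepsilon/2$.

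There are at most $W$ activated channels, and so at most $J^W$ assignments of pieces to them. Under each assignment, all channels and preactivations are polynomials in $(\theta,\mu,x)$ of degree at most $p^C(2J)^W$. Adjoin to the constant $1$ the equations of the faces of the box and of $[0,1]^D$, together with all differences between a preactivation and a breakpoint, over all assignments. On each cell of the product, the assignment in use is constant, by induction over the layers.

It follows that $H_l/\Lambda\in\mathcal R(\Delta_0,\varepsilon/(2\Lambda))$ with $\log\Delta_0\lesssim W\log J+\log p\lesssim\ell$. The same argument with $x$ fixed handles $\Phi_{r+1}$. For $l\le r$, apply Theorem 4.2 a total of $D$ times with precision $p'$. This adds error at most $D\Lambda2^{-p'}\le\varepsilon/2$ to $\Phi_l$ and gives $\log\Delta\lesssim\log\Delta_0+\log p'$. The claim follows.

**Step 3: counting approximate computations.** Let $Q_l$ be a witness for $\Phi_l$, and let $P_{l,\Omega}$ be the numerator on its cell $\Omega$. Introduce auxiliary variables $\omega\in\mathbb R^{r+1}$, shared by all $m$ points. Consider the recursion

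$$
\tilde\mu_l=\omega_l+\frac{P_{l,\Omega_l}}{Q_l}(\theta,\tilde\mu_{<l}),\qquad l\in[r+1], \tag{B.4}
$$

where $\Omega_l$ is the cell of $Q_l$ that contains $(\theta,\tilde\mu_{<l})$.

Call a sequence of cells $(\Omega_1,\dots,\Omega_{r+1})$ *consistent* if some $(\theta,\mu)\in\mathbb R^{W+r}$ has $(\theta,\mu_{<l})\in\Omega_l$ for every $l$. The sequence is determined by the cell of $\prod_lQ_l$ containing that point. By Lemma B.4, there are at most $\Delta^{CW}$ consistent sequences.

Freeze a consistent sequence in (B.4). Then the quantities

$$
Q_l(\theta,\tilde\mu_{<l})\quad\text{for }l\in[r+1]\qquad\text{and}\qquad\tilde\mu_{r+1}-t, \tag{B.5}
$$

where $t$ is the threshold at the chosen point, are rational functions of $(\theta,\omega)$. They are well defined and not identically zero. Indeed, $\omega$ can be chosen so that $(\theta,\tilde\mu_{\le r})$ is a point showing consistency and $\tilde\mu_{r+1}$ is arbitrary.

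By induction, $\theta,\omega,\tilde\mu_1,\dots,\tilde\mu_l$ can be written over a common denominator with all degrees at most $(\Delta+1)^l$. Let $Z(\theta,\omega)$ be the product of the numerators and denominators in (B.5), over all consistent sequences and all $m$ points. Then $Z\not\equiv0$ and $\deg Z\le m\Delta^{CW}$.

On each cell of $Z$, the recursion (B.4) is well defined and selects constant cells. To see this, suppose that $\Omega_1,\dots,\Omega_{l-1}$ are constant there. The points $(\theta,\mu)$ compatible with them form a nonempty open set, so they extend to a consistent sequence. Thus $Q_l(\theta,\tilde\mu_{<l})$ does not vanish on the cell of $Z$, and $\Omega_l$ is constant by connectedness. In the same way, the sign of $\tilde\mu_{r+1}-t$ is constant. Each cell of $Z$ therefore determines one sign pattern on the $m$ points.

**Step 4: comparison with the true model.** Let $\theta^*\in[-B,B]^W$ realize a pattern with margin $\gamma$. Choose $(\theta,\omega)$ within $\varepsilon$ of $(\theta^*,0)$ with $Z(\theta,\omega)\ne0$.

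At any one of the $m$ points, let $\mu^*_l$ denote the true values under $\theta^*$, with $\mu^*_{r+1}$ the output. Let $e_l$ be the maximum-norm distance between $(\theta,\tilde\mu_{\le l})$ and $(\theta^*,\mu^*_{\le l})$. Then $e_0\le\varepsilon$. As long as $e_{l-1}<1$, the arguments stay in the box and $e_l\le2\varepsilon+\Lambda e_{l-1}$. Hence

$$
e_l\le(\Lambda+2)^l\varepsilon<\gamma\qquad\text{for all }l\le r+1 .
$$

The pattern of $\theta^*$ is thus the pattern of a cell of $Z$.

The polynomial $Z$ has at most $2W+1$ variables. If the $m$ points are shattered, Lemma B.4 and the count of architectures give

$$
2^m\le2^{CW}\big(m\Delta^{CW}\big)^{CW}.
$$

It follows that $m\lesssim W^2\log\Delta\lesssim W^2\ell$, which is part 2.

**Step 5: fixed inputs and standard networks.** If all $m$ points have the same $z$, they have the same $\mu$, and we may treat $(\theta,\mu)$ as at most $2W$ free parameters. A fully-connected network is covered by taking $r=0$. In both cases, (B.3) approximates the $i$th output within $\varepsilon<\gamma$ by a function $P_i/Q_i$ on each cell of a witness $Q_i$.

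The product $\prod_iQ_i$ has at most $(m\Delta)^{CW}$ cells, and each cell fixes all the $P_i$. For each cell, adjoin the polynomials $P_i-t_iQ_i$ to the product. This shows that the functions $P_i/Q_i-t_i$ take at most $(m\Delta)^{CW}$ sign patterns there, off a proper algebraic set. An arbitrarily small perturbation of the parameters avoids these finitely many sets and preserves any pattern with margin $\gamma$. Hence $2^m\le2^{CW}(m\Delta)^{CW}$, and $m\lesssim W\ell$. ∎

### B.4. Technical lemmas

Thom's lemma distinguishes real roots by the signs of the derivatives [4]. The following estimate distinguishes a real root from complex roots by the derivatives up to a constant relative error.

**Lemma B.2** (separation by derivatives). *Let $g$ be a polynomial of degree at most $m$ whose largest coefficient has modulus one. Let $\xi\in[0,1]$ and $\zeta\in\mathbb C$ be zeros of $g$ with $|\zeta-\xi|\le1$. If*

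$$
|g^{(k)}(\zeta)-g^{(k)}(\xi)|\le|g^{(k)}(\xi)|/8+\eta\qquad\text{for all }k\in[m],
$$

*then $|\zeta-\xi|^m\le56\eta$.*

*Proof.* Put $h=\zeta-\xi$, $c_k=h^kg^{(k)}(\xi)$, and $c=\max_{k\ge1}|c_k|$. For $0\le k<m$, Taylor's formula gives

$$
h^k\big(g^{(k)}(\zeta)-g^{(k)}(\xi)\big)=c_{k+1}+\sum_{j\ge2}\frac{c_{k+j}}{j!}.
$$

The left side vanishes for $k=0$ and has modulus at most $c/8+\eta$ otherwise. Thus $c\le c/8+\eta+(e-2)c$, which implies $c\le8\eta$.

On the other hand, $g(\tau)=\sum_{k\ge1}g^{(k)}(\xi)(\tau-\xi)^k/k!$, and the coefficients of $(\tau-\xi)^k$ have modulus at most $2^k$. Hence $1\le(e^2-1)\max_{k\ge1}|g^{(k)}(\xi)|$, so $c\ge|h|^m/7$. ∎

The last two lemmas are standard.

**Lemma B.3** (sublevel sets). *If $u$ has degree at most $\Delta$ and a coefficient of modulus one, then $\{\tau\in[0,1]:|u(\tau)|\le2^{-J}\}$ has measure at most $4\Delta2^{-J/\Delta}$.*

*Proof.* If this closed set has measure $\lambda>0$, it contains $\Delta+1$ points at mutual distance at least $\lambda/\Delta$. The corresponding Lagrange basis polynomials have coefficients of modulus at most $(2\Delta/\lambda)^\Delta$. Therefore $1\le(\Delta+1)2^{-J}(2\Delta/\lambda)^\Delta\le2^{-J}(4\Delta/\lambda)^\Delta$. ∎

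**Lemma B.4** (number of cells). *A nonzero polynomial $Q$ of degree at most $\Delta$ on $\mathbb R^N$ has at most $(2\Delta+2)^{N+1}$ cells.*

*Proof.* By [15], a real algebraic subset of $\mathbb R^n$ defined by equations of degree at most $k$ has at most $k(2k-1)^{n-1}$ connected components. Apply this to $\{(a,y):yQ(a)=1\}$, which is homeomorphic to $\{Q\ne0\}$. ∎
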